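# Chaos and Undecidability in Off-Policy Evaluation with a Safety Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-designed behavior policy can lower the variance of policy evaluation. The SCOPE method of Chen, Liu and Zhang designs one under a safety constraint, by solving a convex program at each time step, backward from the horizon. We ask what this policy converges to as the horizon grows, when episodes terminate geometrically fast. It need not converge. For every safety tolerance, there is a one-parameter family of 14-state environments on which SCOPE is chaotic. Every parameter interval longer than an exponentially small function of the horizon contains both a nearly zero-variance instance and a high-variance one. Learning the SCOPE policy therefore takes exponentially many samples. At zero tolerance, its convergence is undecidable, even with two actions and a fixed number of states. We also prove a sufficient condition for convergence. For each positive tolerance, it is tight up to a constant factor as the continuation probability tends to zero.

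## 1 Introduction

Evaluating a policy in reinforcement learning (RL) usually means running it many times. Running a different behavior policy and reweighting the rewards can need far fewer episodes (Hanna et al., 2017; Liu and Zhang, 2024), but that policy may be dangerous. Chen et al. (2025) therefore require its expected cost-to-go to stay within a factor $1+\epsilon$ of the target policy's, at every state and time. Their method, SCOPE, minimizes variance under this constraint by backward induction. They prove that it is unbiased, safe, and no worse than on-policy evaluation, and they propose to learn it from offline data.

SCOPE is defined for a fixed horizon $T$. In many tasks, $T$ is only a time limit. If each step continues the episode with probability at most $\gamma<1$, then the limit cuts off an episode with probability at most $\gamma^T$. One would expect its value to stop mattering, as it does in ordinary dynamic programming. *Does the safe behavior policy forget the horizon?*

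In general it does not, because of a feedback loop. Future variance determines which action a state prefers. That preference determines how much safety budget the state leaves unused. An earlier state spends the unused budget, which changes the variance seen by still earlier states. Our contributions are as follows.

1. We prove that SCOPE converges, and is stable under model error uniformly in $T$, when the safety margin exceeds an explicit threshold of order $\gamma^2$ (Theorem 1).
2. For every $\epsilon\ge0$, we construct environments where SCOPE is chaotic (Theorem 2). They show that the order $\gamma^2$ is sharp, and that learning the SCOPE policy can require $\Omega(1.5^T)$ samples (Corollary 1).
3. For $\epsilon=0$, the setting of the experiments of Chen et al. (2025), we prove that convergence is undecidable (Theorem 3).

The safety and variance guarantees of SCOPE hold in all these environments. What becomes unpredictable is the policy and the amount of variance it removes.

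## 2 Related Work

**Behavior policy design.** Hanna et al. (2017) search for behavior policies by gradient descent, and Liu and Zhang (2024) derive the unconstrained optimum by backward induction. Safe data collection is studied for bandits by Wan et al. (2022), and for finite-horizon problems by Mukherjee et al. (2024) and Chen et al. (2025). *These works design a policy for a given horizon. To our knowledge, the long-horizon behavior of the constrained recursion has not been studied.*

**State-wise constraints.** Constraints are known to conflict with Bellman's principle (Haviv, 1996). Gan and Mandal (2026) show that optimizing over stationary policies is NP-hard under cost-to-go constraints at every state. The closest instability result that we know is by Lee et al. (2021). They show that constrained reward maximization can oscillate between two deterministic policies, under a discontinuous update with no fixed point. Value iteration can also cycle in general-sum games (Zinkevich et al., 2005). *Our results concern a single agent whose updates are strictly convex programs and whose iterates are all safe. They go beyond cycles, to chaos and undecidability.*

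**Computation by dynamical systems.** Recurrent networks can simulate Turing machines (Siegelmann and Sontag, 1995), and stability of piecewise affine systems is undecidable (Blondel et al., 2001). From this literature we borrow two ideas: storing a counter in the magnitude of a signal, and computing on a shrinking scale. Our interval-growth argument is a perturbed version of the standard one for piecewise expanding maps, whose chaos can persist across parameters (Banerjee et al., 1998). *The new step is to realize such systems inside the SCOPE recursion.*

## 3 Background

We use a finite, time-homogeneous constrained Markov decision process (CMDP) with rewards $r(s,a)>0$, costs $c(s,a)\in[0,1]$, and a stationary target policy $\pi$ of full support. Returns are undiscounted. The transition kernel satisfies $\sum_{s'}p(s'|s,a)\le\gamma<1$. The remaining probability leads to an absorbing state with no reward or cost, which we do not count.

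When the state $s$ is clear, we write $r_a,c_a,\pi_a$ and $P_af\doteq\sum_{s'}p(s'|s,a)f(s')$. Norms are maximum norms unless marked, and $[t]_+\doteq\max(t,0)$.

A behavior policy $\mu$ gives the per-decision importance sampling estimator
$$\sum_{t<T}R_{t+1}\prod_{k\le t}\frac{\pi(A_k|S_k)}{\mu_k(A_k|S_k)}.$$
From here on, we index by the number $n$ of remaining steps. Let $v_n$ be the value of $\pi$, and let the budget $\delta_n$ be $1+\epsilon$ times its cost-to-go. Let $M_n$ be the estimator's second moment under SCOPE, and $C_n$ the cost-to-go under SCOPE. All four vanish at $n=0$, and
$$v_{n+1}=\sum_a\pi_a(r_a+P_av_n),\qquad \delta_{n+1}=\sum_a\pi_a\big((1+\epsilon)c_a+P_a\delta_n\big).$$
At each state, put
$$X_a\doteq\pi_a^2\big(r_a^2+2r_aP_av_n+P_aM_n\big),\qquad h_a\doteq c_a+P_aC_n-\delta_{n+1}.\tag{1}$$
Here $X_a/\pi_a^2$ is the extended reward of Chen et al. (2025, Lemma 5). The step-wise program in their Theorem 1, over distributions $\mu$ on actions, is
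$$M_{n+1}=\min\Big\{\sum_a X_a/\mu_a:\ \mu\cdot h\le0\Big\}.\tag{2}$$
Its minimizer is $\mu_{n+1}$, and $C_{n+1}=\delta_{n+1}+\mu_{n+1}\cdot h$. With horizon $T$, SCOPE draws its first action from $\mu_T$ and has variance $V_T\doteq M_T-v_T^2$.

We call $z_n\doteq\delta_n-C_n\ge0$ the *slack*, and
$$m\doteq\epsilon\min_s\sum_a\pi(a|s)c(s,a)$$
the *safety margin*. Since $C_n\le\delta_n$, we have $\pi\cdot h\le-m$. So $\pi$ is feasible in (2), and by induction $M_n$ is at most the on-policy second moment. With $H\doteq1/(1-\gamma)$, this gives
$$r_{\min}^2\le M_n\le2H^2r_{\max}^2,\qquad C_n\le H\qquad(n\ge1).\tag{3}$$
Without the constraint, $M_n$ would be nondecreasing in $n$ and would converge.

## 4 Sensitivity of the Safe Design for Contextual Bandits

Each instance of (2) is a bandit problem. Write $\Psi(X,h)$ for its value. Its unconstrained minimizer is
$$u_a\doteq\sqrt{X_a}\Big/\sum_{a'}\sqrt{X_{a'}}.$$
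A single such problem is well behaved.

**Lemma 1.** *Let $X>0$, and suppose that some full-support distribution is feasible in (2).*

*(a) The minimizer $\mu$ is unique, and $\mu\cdot h=\min(0,u\cdot h)$.*

*(b) Let $(X',h')$ be a second such problem, with $\min_ah_a\le-m$ and $\min_ah'_a\le-m$ for some $m>0$. Put $\ell\doteq\|\log X-\log X'\|+\|h-h'\|/m$. Then*
$$|\log\Psi-\log\Psi'|\le\ell,$$
$$|\mu\cdot h-\mu'\cdot h'|\le\|h-h'\|+\tfrac14\big(\max_ah_a-\min_ah_a\big)\|\log X-\log X'\|,$$
$$\|\mu-\mu'\|_2\le2\ell+\sqrt{(e^{2\ell}-1)\Psi'/\min_aX'_a}.$$

Appendix A.1 gives the proof.

Our constructions have two actions, $1$ and $0$, and we write $x=\mu(1|s)$. When $h_1>h_0$, the constraint is an upper bound on $x$. The solution is then the smaller of this bound and $u_1$, which we abbreviate to $u$.

## 5 Long-Horizon Behavior for Sequential Reinforcement Learning

Lemma 1 bounds both halves of the feedback loop. A change in future variance moves the cost by $O(\gamma)$ times as much. A change in future cost moves the variance by $O(\gamma/m)$ times as much. The loop contracts when the product is small.

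**Theorem 1.** *Let $\varrho\doteq r_{\max}/r_{\min}$, and suppose that*
$$m>\frac{\varrho^2\gamma^2}{2(1-\gamma)^4}.\tag{4}$$
*Then $M_T$, $C_T$ and $\mu_T$ converge geometrically. If $p$ is replaced by a kernel $p'$ with the same bound $\gamma$, then $M_T$ and $C_T$ change by $O(\|p-p'\|)$, and $\mu_T$ changes by $O(\|p-p'\|^{1/2})$. The constants do not depend on $T$.*

Appendix A.2 gives the proof.

When the margin is smaller, the loop can implement a recurrent network. Take $K\ge1$, $W\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, with $\sum_j|W_{ij}|+|b_i|\le K/2$ for every $i$. Let $W^1,b^1$ be the positive parts and $W^0,b^0$ the negative parts, so that $W=W^1-W^0$ and $b=b^1-b^0$. Set
$$\pi_1=\frac1{2+2\epsilon},\qquad\pi_0=1-\pi_1,\qquad\kappa=\frac{\gamma^2\pi_1^2}{2K},\qquad\gamma_a=\gamma\,\frac{4\pi_1+5\pi_1^2}{4\pi_a+5\pi_a^2}.$$
The target policy is $(\pi_1,\pi_0)$ everywhere. The CMDP has *signal states* $s_1,\dots,s_d,s_{\rm off},s_{\rm on}$ and *gates* $g_1,\dots,g_d$.

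| State | $(\pi_1r_1,\pi_0r_0)$ | $(c_1,c_0)$ | Transition |
|---|---|---|---|
| $s_i$ | $(3/4,1/4)$ | $(\kappa,0)$ | to $g_i$ with probability $\gamma$ |
| $s_{\rm off}$ | $(3/4,1/4)$ | $(\kappa,0)$ | terminates |
| $s_{\rm on}$ | $(3/4,1/4)$ | $(\kappa,\kappa)$ | terminates |
| $g_i$ | $(1/2,1/2)$ | $(1,0)$ | continues with probability $\gamma_a$ |

At $g_i$, action $a$ leads to $s_j$ with probability $\gamma(\pi_1/\pi_a)^2W^a_{ij}/K$, and to $s_{\rm on}$ with probability $\gamma(\pi_1/\pi_a)^2b^a_i/K$. The rest of $\gamma_a$ goes to $s_{\rm off}$. Since $\gamma(\pi_1/\pi_a)^2\le\gamma_a\le\gamma$, this rest is at least $\gamma_a/2$.

We read the network's state from SCOPE's policy:
$$y_{n,i}\doteq4\mu_n(1|s_i)-2,\qquad\xi_{n,i}\doteq\phi(y_{n,i}),\qquad\phi(y)\doteq1-\frac{4(1-y)^2}{4-y^2}.$$
On $[0,1]$, the function $\phi$ increases from $0$ to $1$. Its derivative $8(1-y)(4-y)/(4-y^2)^2$ is at most $2$ and equals $2$ at $0$.

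**Lemma 2.** *There is a constant $L=L(\epsilon,K)$ such that the following hold for all $\gamma\le1/L$ and $n\ge1$.*

*(a) We have $y_1=y_2=0$ and*
$$y_{n+2,i}=\min\big\{1-\bar e_{n,i},\ [(W\xi_n+b)_i+e_{n,i}]_+\big\},$$
*where $|e_{n,i}|\le L\gamma$ and $0\le\bar e_{n,i}\le L\gamma$.*

*(b) We have $|V_n(s_i)-(1-\xi_{n,i})/4|\le L\gamma$.*

*(c) Let $\Delta$ denote the difference between the runs for two bias vectors. Then*
$$\|\Delta e_n\|+\|\Delta\bar e_n\|\le L\gamma\Big(\|\Delta b\|+\max_{1\le l\le n,\ l\equiv n\ (\mathrm{mod}\ 2)}\|\Delta\xi_l\|\Big).$$

Appendix A.3 gives the proof. Part (c) ensures that the errors cannot cancel the growth of a perturbation, however small it is. Applied to a network that stretches and folds an interval, it gives sensitivity around every parameter value.

**Theorem 2.** *Fix $\epsilon\ge0$. There is a constant $L$ such that for every $\gamma\le1/L$ there is a family of CMDPs, indexed by $\theta\in[0.4,0.6]$, with the following properties.*

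*(a) Each has 14 states, two actions, an initial state $s^*$, $\varrho\le6(1+\epsilon)$ and $m\ge\epsilon\gamma^2/L$. Only the kernel depends on $\theta$, and it does so affinely.*

*(b) For every $T$, every parameter interval of length at least $9(2/3)^{T/2}$ contains a point where*
$$\mu_T(1|s^*)=\tfrac12,\qquad V_T(s^*)\ge\tfrac14-L\gamma,$$
*and a point where*
$$\mu_T(1|s^*)\ge\tfrac34-L\gamma,\qquad V_T(s^*)\le L\gamma.$$

*(c) For a dense $G_\delta$ set of parameters, neither $\mu_T(1|s^*)$ nor $V_T(s^*)$ converges.*

Appendix A.4 gives the proof. For each fixed $\epsilon>0$, parts (a) and (c) show that condition (4) is tight up to a constant factor as $\gamma\to0$. For $\epsilon=0$, the on-policy variance is $1/4+O(\gamma)$. So in (b), SCOPE removes either almost none of the variance or almost all of it.

At $\epsilon=0$, a symmetric version of the construction has no additive errors. Arbitrarily small signals then carry information, and finitely many states can store unbounded counters.

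**Theorem 3.** *There is an integer $S_0$ such that the following holds for every sufficiently small rational $\gamma>0$. Consider CMDPs with $S_0$ states, an initial state $s^*$, two actions, rational data, rewards in $\{\frac12,1,\frac32\}$, a uniform target policy, and $\epsilon=0$. No algorithm distinguishes the following two cases.*

*(i) For every $T$, we have $\mu_T(\cdot|s^*)=\pi(\cdot|s^*)$ and $V_T(s^*)\ge1/5$.*

*(ii) The same holds for every even $T$, but for all large odd $T$ we have $\mu_T(1|s^*)\ge0.7$ and $V_T(s^*)\le1/100$.*

*In particular, it is undecidable whether $\mu_T(\cdot|s^*)$ converges.*

Appendix A.5 gives the proof.

## 6 Learning the Safe Behavior Policy

Chen et al. (2025) approximate the SCOPE policy from logged transitions. Under (4), the model accuracy needed for this task does not depend on $T$. Without (4), no estimator has such a guarantee.

**Corollary 1.** *Fix $\epsilon$ and a sufficiently small $\gamma$, and take the family of Theorem 2. There is $c_0>0$ such that, for all large $T$ and every $\theta$, there is $\theta'$ within $9(2/3)^{T/2}$ of $\theta$ with the following property. Any estimator of $\mu_T(1|s^*)$ from at most $c_0(3/2)^T$ transitions errs by more than $1/20$, with probability at least $1/4$, under $\theta$ or under $\theta'$. The sampled state–action pairs may be chosen adaptively.*

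*Proof.* Apply Theorem 2(b) to an interval of length $9(2/3)^{T/2}$ containing $\theta$. At one of the two resulting points, call it $\theta'$, the probability $\mu_T(1|s^*)$ differs from its value at $\theta$ by more than $1/10$.

Every transition probability that depends on $\theta$ is affine in $\theta$ and bounded away from zero (Appendix A.4). So one transition contributes KL divergence $O((\theta-\theta')^2)=O((2/3)^T)$. For small $c_0$, the chain rule and Pinsker's inequality bound the total variation distance between the two data distributions by $1/2$. The two success events are disjoint, so one has probability at most $3/4$ under its own parameter. ∎

This sensitivity also affects performance. Let the true model be the second point in Theorem 2(b), and let the fitted model be the first. Exact SCOPE has variance $O(\gamma)$. The policy computed from the fitted model starts with $x=1/2$ and has true variance at least $1/4-O(\gamma)$, although the model error is exponentially small.

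A conservative repair is to replace $C_n$ by $\delta_n$ in the definition of $h$. This is a Lyapunov constraint in the sense of Chow et al. (2018). By induction the true cost-to-go remains at most $\delta_n$, and $\pi$ remains feasible. The program no longer depends on $C_n$, so the proof of Theorem 1 gives convergence and stability for all $\gamma<1$ and $m>0$. The price is that unused budget is never spent.

## 7 A Worked Example

Nonconvergence already occurs with two states and moderate numbers. Take $\epsilon=0$ and a uniform target policy. Two rewards below are zero, which does not affect the formulas.

| State | $(r_1,r_0)$ | $(c_1,c_0)$ | Transition |
|---|---|---|---|
| $s$ | $(1,0)$ | $(1/200,0)$ | both actions lead to $g$ with probability $1/10$ |
| $g$ | $(0.45,0)$ | $(1,0)$ | action 1 terminates, and action 0 leads to $s$ with probability $1/2$ |

Solving the on-policy equations gives $v_n(g)\le0.36$, $M_n(g)\le0.25$, $M_n(s)\le0.57$ and $\delta_n(s)\le0.06$. Hence at $s$ the unconstrained solution has $u>0.86$ and second moment below $0.37$. The constraint there is $x\le\frac12+20z(g)$. At $g$, in terms of the previous values at $s$,
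$$u=\frac{0.45}{0.45+\sqrt{M(s)/2}},\qquad z(g)=\Big[\big(\tfrac12-u\big)\big(1-\tfrac12\delta(s)\big)+\tfrac12(1-u)z(s)\Big]_+.$$
Suppose that $z_n(g)=0$. The next four steps are as follows.

1. At $s$ we get $x=1/2$, no slack, and $M_{n+1}(s)\in[0.5,0.57]$.
2. At $g$ this gives $0.025<z_{n+2}(g)<0.043$.
3. At $s$ the constraint is now inactive. So $x>0.86$, $M_{n+3}(s)<0.37$ and $z_{n+3}(s)<0.0043$.
4. At $g$ we then have $u>0.511$, and $z_{n+4}(g)=0$.

Since $z_0(g)=z_1(g)=0$, the probability $\mu_T(1|s)$ equals $1/2$ when $T\equiv1,2\pmod4$. It exceeds $0.86$ for every other $T$.

## 8 Conclusion

A step-wise safety constraint can make the variance-minimizing behavior policy depend on a horizon that is almost never reached. This dependence vanishes above a safety margin of order $\gamma^2$. Below that order it can be chaotic, and at zero tolerance its long-run behavior is undecidable.

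These are worst-case results, and they do not say how often instability occurs on benchmarks. Corollary 1 concerns recovering the SCOPE policy itself, so it leaves room for other safe designs that are easier to learn. We have not determined whether undecidability also holds for each fixed $\epsilon>0$.

## References

- Banerjee, S., Yorke, J. A., and Grebogi, C. (1998). Robust chaos. *Physical Review Letters*.
- Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H., and Tsitsiklis, J. N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*.
- Chen, C., Liu, S. D., and Zhang, S. (2025). Efficient policy evaluation with safety constraint for reinforcement learning. *ICLR*. arXiv:2410.05655.
- Chow, Y., Nachum, O., Duenez-Guzman, E., and Ghavamzadeh, M. (2018). A Lyapunov-based approach to safe reinforcement learning. *NeurIPS*.
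- Gan, J. and Mandal, D. (2026). Subprocess-constrained Markov decision processes. arXiv:2611.21471.
- Hanna, J. P., Thomas, P. S., Stone, P., and Niekum, S. (2017). Data-efficient policy evaluation through behavior policy search. *ICML*.
- Haviv, M. (1996). On constrained Markov decision processes. *Operations Research Letters*.
- Lee, J., Sedwards, S., and Czarnecki, K. (2021). Recursive constraints to prevent instability in constrained reinforcement learning. *MODeM Workshop*. arXiv:2201.07958.
- Liu, S. and Zhang, S. (2024). Efficient policy evaluation with offline data informed behavior policy design. *ICML*.
- Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Mukherjee, S., Hanna, J. P., and Nowak, R. (2024). SaVeR: Optimal data collection strategy for safe policy evaluation in tabular MDP. *ICML*.
- Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*.
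- Wan, R., Kveton, B., and Song, R. (2022). Safe exploration for efficient policy evaluation and comparison. *ICML*.
- Zinkevich, M., Greenwald, A., and Littman, M. L. (2005). Cyclic equilibria in Markov games. *NeurIPS*.

## A Proofs

### A.1 Proof of Lemma 1

The objective is strictly convex and tends to infinity at the boundary of the simplex, so it has a unique constrained minimizer. If $u\cdot h\le0$, this is $u$. Otherwise the constraint is active, since a minimizer with an inactive constraint would be an unconstrained minimizer. This proves (a).

For (b), put $\tau=\|h-h'\|$ and choose $a$ with $h'_a\le-m$. Let $\mu''=(m\mu+\tau\mathbf 1_a)/(m+\tau)$. Then
$$\mu''\cdot h'\le\frac{m\tau-\tau m}{m+\tau}=0,\qquad\mu''\ge\frac{\mu}{1+\tau/m}.$$
So $\mu''$ is feasible for the second problem, with objective at most $e^\ell\Psi$. Together with the symmetric statement, this gives the first inequality.

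For the second inequality, move $\log X$ linearly to $\log X'$. Along this path, the derivative of $u\cdot h$ is $\frac12\operatorname{Cov}_u(h,\log X'-\log X)$. Its absolute value is at most $\frac14(\max h-\min h)\|\log X-\log X'\|$. Replacing $h$ by $h'$ changes $u'\cdot h$ by at most $\tau$. Now apply (a).

Finally, the Hessian of the second objective is at least $2\min_aX'_a$ times the identity. Its value at $\mu''$ is at most $e^{2\ell}\Psi'$. Strong convexity gives
$$\min_aX'_a\cdot\|\mu''-\mu'\|_2^2\le(e^{2\ell}-1)\Psi'.$$
Since $\|\mu-\mu''\|_2\le2\tau/m\le2\ell$, the third inequality follows. ∎

### A.2 Proof of Theorem 1

Scaling all rewards does not change the policy, so let $r_{\max}=1$. Compare two runs of the recursion. The primed run either uses $p'$ or is the original run shifted by one step. For $n\ge1$, define
$$A_n=\|\log M_n-\log M'_n\|,\qquad B_n=\|C_n-C'_n\|,$$
$$\sigma_n=\|p-p'\|+\|v_n-v'_n\|+\|\delta_{n+1}-\delta'_{n+1}\|.$$

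Along the geometric interpolation between $M_n$ and $M'_n$, bound (3) shows that the term $P_aM$ accounts for at most a fraction
$$\beta\doteq\frac{2\gamma H^2\varrho^2}{1+2\gamma H^2\varrho^2}$$
of $X_a$. Hence $\|\log X-\log X'\|\le\beta A_n+O(\sigma_n)$. Also $\|h-h'\|\le\gamma B_n+O(\sigma_n)$ and $\max h-\min h\le1+\gamma H=H$. Lemma 1 applies because $\pi\cdot h\le-m$ in both runs. It yields
$$\begin{pmatrix}A_{n+1}\\B_{n+1}\end{pmatrix}\le\begin{pmatrix}\beta&\gamma/m\\\beta H/4&\gamma\end{pmatrix}\begin{pmatrix}A_n\\B_n\end{pmatrix}+O(\sigma_n).$$
This nonnegative matrix has spectral radius below one exactly when $(1-\beta)(1-\gamma)>\beta\gamma H/(4m)$. That inequality is (4).

For the shifted run, $\sigma_n=O(\gamma^n)$, so $A_n$ and $B_n$ decay geometrically. For the run with $p'$, we have $\sigma_n=O(\|p-p'\|)$ uniformly in $n$, and $A_1=B_1=0$. This proves the claims about $M$ and $C$. The last inequality of Lemma 1 gives the claims about $\mu$. ∎

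### A.3 Proof of Lemma 2

Implicit constants depend only on $\epsilon$ and $K$, and $\gamma$ is small in terms of them. The functions $v,\delta,C,M$ are all $O(1)$.

**Signal states.** Define
$$f(x)\doteq\frac9{16x}+\frac1{16(1-x)}=\frac54-\frac14\phi(4x-2).$$
At $s_{\rm off}$ the constraint is $x\le1/2$, so $x=1/2$ and $\xi=0$. At $s_{\rm on}$ it is vacuous, so $x=3/4$ and $\xi=1$.

At $s_i$ the constraint is $\kappa x\le\kappa/2+\gamma z(g_i)$. Therefore
$$y_{n+2,i}=\min\{4u-2,\ 4\gamma z_{n+1}(g_i)/\kappa\}.\tag{5}$$
Here $u$ is a smooth function of $(\gamma v_{n+1}(g_i),\gamma M_{n+1}(g_i))$, equal to $3/4$ at the origin. Since $r_1>r_0$, equation (1) gives $X_1/X_0\le(\pi_1r_1/\pi_0r_0)^2=9$, so $u\le3/4$. Thus $\bar e_{n,i}\doteq3-4u$ is nonnegative and $O(\gamma)$, and $x\in[1/2,3/4]$. Because $z_0(g_i)=z_1(g_i)=0$, we get $y_1=y_2=0$.

On signal states, define the residual $\omega_n\doteq(v_n-1,\ \delta_n,\ C_n,\ M_n-f(x))$. At $s_i$, in terms of the previous values at $g=g_i$, it equals
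$$\Big(\gamma v(g),\ \ \tfrac\kappa2+\gamma\delta(g),\ \ \kappa x+\gamma C(g),\ \ \gamma\sum_a\frac{\pi_a^2(2r_av(g)+M(g))}{\mu_a}\Big).\tag{6}$$
At $s_{\rm on}$ and $s_{\rm off}$ it is constant and $O(\kappa)$. So $\omega_n=O(\gamma)$, which proves (b).

**Gates.** The update at $g_i$ depends on the future only through the eight numbers
$$\zeta\doteq(P_av_n,P_a\delta_n,P_aC_n,P_aM_n)_{a=0,1}=O(\gamma).$$
Here $X_a=\frac14+\pi_aP_av_n+\pi_a^2P_aM_n$. By Lemma 1(a), $z_{n+1}(g_i)=[S(\zeta)]_+$, where
$$S(\zeta)=\tfrac12-u+\sum_a\pi_aP_a\delta_n-uP_1C_n-(1-u)P_0C_n.$$
This function is smooth near $0$, and
$$S(\zeta)=\tfrac12(X_0-X_1)+\sum_a\big(\pi_aP_a\delta_n-\tfrac12P_aC_n\big)+R(\zeta),$$
with $R=O(\|\zeta\|^2)$ and $\nabla R=O(\|\zeta\|)$.

Up to coordinates of $\omega_n$, the successors have $v_n=1$ and $M_n=(5-\xi_n)/4$. The constant parts contribute $\gamma_a(\pi_a+\frac54\pi_a^2)$ to $X_a$, which is the same for both actions. Moreover,
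$$\pi_a^2P_a\xi_n=\gamma\pi_1^2(W^a\xi_n+b^a)_i/K.$$
Hence, for a fixed linear form $\lambda$,
$$S(\zeta)=\frac{\gamma\pi_1^2}{8K}(W\xi_n+b)_i+\lambda(P_0\omega_n,P_1\omega_n)+R(\zeta).$$
The last two terms are $O(\gamma^2)$, and $4\gamma/\kappa=8K/(\gamma\pi_1^2)$. So (5) proves (a), with $e_{n,i}\doteq(4\gamma/\kappa)(\lambda+R)$.

**Differences.** Put $\Gamma_n=\|\Delta b\|+\|\Delta\xi_n\|+\|\Delta\omega_n\|$. Then
$$\Delta\zeta=O(\gamma\Gamma_n),\qquad\Delta R=O(\gamma^2\Gamma_n),\qquad\Delta\lambda=O(\gamma\|\Delta\omega_n\|+\gamma^2\|\Delta b\|).$$
Therefore $\Delta e_n=O(\gamma\Gamma_n+\|\Delta\omega_n\|)$.

The gate plays
$$x=\min\Big\{u,\ \frac{\delta_{n+1}-P_0C_n}{1+P_1C_n-P_0C_n}\Big\}=\tfrac12+O(\gamma),$$
so its four values are Lipschitz functions of $\zeta$. Their differences, and $\Delta\bar e_n$, are thus $O(\gamma\Gamma_n)$. Part (a) now gives $\Delta y_{n+2}=O(\Gamma_n)$, and (6) gives $\Delta\omega_{n+2}=O(\gamma\Gamma_n)$.

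Since $\Delta\omega_1=\Delta\omega_2=0$, induction shows that $\|\Delta\omega_n\|$ is at most $O(\gamma)$ times the parenthesized quantity in (c). Substituting this into the bounds on $\Delta e_n$ and $\Delta\bar e_n$ proves (c). ∎

### A.4 Proof of Theorem 2

**The network.** Use six units, numbered $0,\dots,5$, and let $s^*=s_5$. For a small constant $\eta>0$, put
$$w\doteq\theta+\frac1{2\eta}\sum_{j=0}^4\alpha_j\xi_j,\qquad(\alpha_0,\dots,\alpha_4)=(4,-8,8,-8,8).$$
Define $W$ and $b$ by
$$(W\xi+b)_j=\eta(w-j)\quad(j\le4),\qquad(W\xi+b)_5=w-2.$$
We choose $\eta$ first, then $K$, and then take $\gamma$ small.

Only $b$ depends on $\theta$. Each $b_j$ is affine, has constant sign, and is bounded away from zero. So the transition probabilities that vary with $\theta$ are affine and bounded away from zero. Rewards lie in $[\frac14,\frac32(1+\epsilon)]$, and $m=\epsilon\pi_1\kappa$. This proves (a).

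**A perturbed zigzag.** Fix $n_0\in\{1,2\}$, and let step $k$ refer to $n=n_0+2k$. Put
$$\psi(t)=\frac{\phi(\eta[t]_+)}{2\eta},\qquad Z_t(w)=\sum_{j=0}^4\alpha_j\psi(w-j+t_j).$$
While $w_k\in[0,5]$, units $0,\dots,4$ do not reach their upper limit. Lemma 2 then gives
$$w_0=\theta,\qquad w_{k+1}=\theta+Z_t(w_k),\qquad t_j=e_{n,j}/\eta.$$
Let $Z(w)=\sum_j\alpha_j[w-j]_+$. On $[0,5]$ it has slopes $\pm4$, with value $0$ at even integers and $4$ at odd integers. On $(0,6]$ we have $\psi'=1-O(\eta)$. So for small $\eta$ and $\gamma$:

- $|t_j|\le0.01$, and $|Z_t-Z|\le0.01$ on $[0,5]$;
- on $[0.39,4.61]$, the breakpoints $j-t_j$ divide $Z_t$ into monotone pieces whose slopes have absolute value at least $3.9$.

By induction, $w_k\in[0.39,4.61]$ for all $k$.

Every interval $J$ in this range with $|J|<2$ satisfies
$$|Z_t(J)|\ge1.9|J|.\tag{7}$$
Indeed, if $J$ contains at most one breakpoint, then $Z_t$ is monotone on at least half of $J$. Otherwise $J$ contains a whole piece, whose image has length at least $3.9\cdot0.98>3.8$.

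**Growth.** Let $I$ be a closed parameter interval. The formulas of Appendix A.3 are continuous in $\theta$, so $J_k=w_k(I)$ is an interval. Let $D_k$ be its length. Let $\Xi_k$ be the diameter over $I$ of $\xi$ at step $k$, and $E_k$ that of $(e,\bar e)$.

We claim that $D_1\ge2.8|I|$, and that $D_{k+1}\ge1.5D_k$ until $D_k$ first reaches $2$. We prove this by induction, together with $\Xi_k\le3D_k$. Initially $D_0=|I|$ and $\Xi_0=0$.

By the induction hypothesis and Lemma 2(c), $E_k\le4L\gamma D_k$. Freeze $t$ at its value for one parameter in $I$. Since $\psi$ is 1-Lipschitz and $\sum_j|\alpha_j|=36$,
$$D_{k+1}\ge|Z_t(J_k)|-|I|-72E_k/\eta\ge|Z_t(J_k)|-|I|-0.01D_k$$
for small $\gamma$. For $k=0$, the interval $J_0=I$ contains no breakpoint, so $D_1\ge2.8|I|$. For $k\ge1$, inequality (7) and $|I|\le D_k/2.8$ give $D_{k+1}\ge1.5D_k$. Finally, Lemma 2(a) and $\phi'\le2$ give $\Xi_{k+1}\le2(D_k+E_k)\le3D_{k+1}$. This completes the induction.

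**Reading the output.** It follows that $D_k\ge2$ for some $k\le k^*\doteq\lceil\log_{1.5}(2/|I|)\rceil$. Whenever $D_k\ge2$, the interval $J_k$ contains two consecutive integers. Then $J_{k+1}\supseteq[0.61,4.39]$, and in particular $D_{k+1}\ge2$.

So at every step $k\ge k^*+2$, unit 5 has $y=0$ at one parameter in $I$ and $y\ge1-L\gamma$ at another. For both choices of $n_0$, this covers every $T\ge2k^*+5$. That inequality holds when $|I|\ge8.3(2/3)^{T/2}$. Lemma 2(b) now gives part (b), after enlarging $L$.

For each $N$, the set of parameters with $\mu_T(1|s^*)<0.51$ for some $T\ge N$ is open and dense. The same is true with $\mu_T(1|s^*)>0.74$. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. On it the policy does not converge, and by Lemma 2(b) neither does the variance. ∎

### A.5 Proof of Theorem 3

A two-counter machine has finitely many control states and can increment, decrement and zero-test two nonnegative integer counters. There is a fixed such machine for which it is undecidable, given $N$, whether it halts from counters $(N,0)$ (Minsky, 1967). We reduce from this problem. Implicit constants below are absolute.

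**Step 1: a network that tolerates multiplicative errors.** Consider units updated synchronously by
$$y_i\leftarrow(1+e_{k,i})\,[(\widetilde Wy)_i]_+$$
at step $k$. Assume that any product of factors $1+e_{k,i}$ taken from distinct steps lies in $[0.9,1.1]$. An external *pulse* unit equals $1$ at one step and $0$ at all others. The *machine units* start at zero and form a cycle of three layers.

- Layer 0 has a unit $Q_q$ for each control state $q$, and counter units $N_1,N_2$.
- Layer 1 has a copy of each of these. For $j=1,2$, it also has a zero flag $[N_j-\frac12\sum_qQ_q]_+$ and a nonzero flag $[\frac12\sum_qQ_q-N_j]_+$.
- Layer 2 has three units for each *case*, meaning a nonhalting control state $q$ together with the outcomes of both zero tests. Let $Y$ be the sum of the layer-1 control units other than $Q_q$ and of the flags that contradict the case. Let $\iota_j\in\{-1,0,1\}$ be the change to counter $j$ in this case. The three units compute $[Q_q-100Y]_+$ and $[4^{-\iota_j}N_j-100Y]_+$ for $j=1,2$, using the layer-1 copies.

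In layer 0, the unit $Q_q$ sums the control units of the cases that lead to $q$. The unit $N_j$ sums the $j$th counter units of all cases. The pulse feeds the initial control state, $N_1$ and $N_2$, with weights $1$, $4^{-N}$ and $1$.

We claim that one layer is active at a time, and that layer 0 successively holds the machine's configurations. This means that, up to a product of error factors, the current control unit equals $1$ and a counter of value $l$ equals $4^{-l}$. All other control units are exactly zero.

Indeed, from such a configuration each correct flag exceeds $1/10$, and each incorrect flag is exactly zero. So the correct case has $Y=0$. Every other case has $100Y>10$, and its three units vanish. Thus control and counter values are only copied, multiplied by the intended power of 4, and multiplied by error factors. This proves the claim. In particular, the layer-0 unit $Q_{\rm halt}$ becomes positive exactly when the machine halts.

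**Step 2: the CMDP.** Take the machine units and four further units, called on, late, pulse and out. Let $d$ be the total number. Define $W\in[-1,1]^{d\times d}$ as follows. The machine rows are $\widetilde W/100$, the rows on and late are zero, and
$$(W\xi)_{\rm pulse}=\gamma\xi_{\rm on}-\xi_{\rm late},\qquad(W\xi)_{\rm out}=\xi_{Q_{\rm halt}}+\xi_{\rm out}.$$
Each unit $i$ has two signal states $s_i,\bar s_i$ and a gate $g_i$. So $S_0=3d$ does not depend on $N$. Let $s^*=s_{\rm out}$.

- The rewards $(r_1,r_0)$ are $(\frac32,\frac12)$ at signal states, $(\frac12,\frac32)$ at $g_{\rm late}$, and $(1,1)$ at the other gates.
- The costs are $(\frac{1+\kappa}2,\frac{1-\kappa}2)$. The gap $\kappa$ is $1$ at every $\bar s_i$ and $g_i$. At $s_i$ it is $\kappa_i=\frac12$, except that $\kappa_{\rm on}=0$ and $\kappa_{\rm out}=\gamma^2/(160d)$.
- Both $s_i$ and $\bar s_i$ lead to $g_i$ with probability $\gamma$.
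- At $g_i$, action 1 leads to $s_j$ with probability $\gamma(1+W_{ij})/(2d)$, and to $\bar s_j$ with probability $\gamma(1-W_{ij})/(2d)$. Action 0 exchanges these two probabilities.

Under $\pi$, every state has mean reward $1$ and mean cost $1/2$, and every action continues with probability $\gamma$. So $v_n$ and $\delta_n$ do not depend on the state, and $z_n\le\delta_n\le1$. Transitions alternate between signal states and gates, so the signal values at even and odd $n$ evolve independently. In this proof the signal is
$$\xi_{n,i}\doteq M_n(\bar s_i)-M_n(s_i).$$

**Step 3: exact updates.** At a gate, Lemma 1(a) gives
$$z_{n+1}(g_i)=\big[\tfrac12-u+uP_1z_n+(1-u)P_0z_n\big]_+.\tag{8}$$
Let $\bar M_n$ be the average of $M_n$ over the $2d$ signal states. For $i\ne{\rm late}$, equation (1) gives $X_1:X_0=(1-t_i):(1+t_i)$, and hence
$$\tfrac12-u=\frac{t_i}{2+2\sqrt{1-t_i^2}},\qquad\text{where }t_i=\frac{\gamma\,(W\xi_n)_i}{2d\,(1+2\gamma v_n+\gamma\bar M_n)}.\tag{9}$$
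At $g_{\rm late}$ we have $u=\frac14+O(\gamma)$.

At step $n+2$, the states $s_i$ and $\bar s_i$ have the same objective $F(x)=X_1/x+X_0/(1-x)$, with $X_1=\frac9{16}+O(\gamma)$ and $X_0=\frac1{16}+O(\gamma)$. Its minimizer is $u=\frac34-O(\gamma)\le\frac34$. Its second derivative is bounded on $[\frac12,\frac34]$, and
$$F'(\tfrac12)=-4(X_1-X_0)=-2(1+\gamma v_{n+1})$$
is the same for all units. With $z=z_{n+1}(g_i)$, the two states play
$$x=\min\{u,\ \tfrac12+\gamma z/\kappa_i\},\qquad\bar x=\tfrac12+\gamma z,$$
where $x=u$ for the unit on. Therefore $\xi_{n+2,i}=F(\bar x)-F(x)\ge0$. If $\kappa_i=\frac12$, both constraints bind, and
$$\xi_{n+2,i}=2\gamma(1+\gamma v_{n+1})\,z\,(1+O(\gamma z)).\tag{10}$$

Call $n$ *quiet* if every signal state has zero slack at step $n$. The steps $1$ and $2$ are quiet. If $n$ is quiet and $(W\xi_n)_{\rm out}=0$, then $g_{\rm on}$ and $g_{\rm out}$ have zero slack, so $n+2$ is quiet. For quiet $n$, and for $i$ a machine unit or the pulse, (8)–(10) give
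$$\xi_{n+2,i}=G_n\,[(W\xi_n)_i]_+\,\big(1+O([t_i]_+)\big),\qquad G_n\doteq\frac{\gamma^2(1+\gamma v_{n+1})}{4d\,(1+2\gamma v_n+\gamma\bar M_n)}.\tag{11}$$
The gain $G_n$ is common to these units, and there is no additive error.

**Step 4: the simulation.** Along quiet steps, $\xi_{n,\rm on}=\frac14+O(\gamma)$. Also $\xi_{1,\rm late}=0$, while $\xi_{n,\rm late}=\frac\gamma2+O(\gamma^2)$ for $n\ge2$. All other signals vanish at $n=1,2$. So along quiet steps the pulse is positive at $n=3$ only. At even steps, the machine units and out therefore stay at zero forever.

For odd $n\ge3$, let $a_n$ be the largest signal among the machine units and the pulse. Then $a_3\le1$. Until $Q_{\rm halt}$ becomes positive, (11) gives $a_{n+2}\le\gamma^2a_n$, with relative errors $O(\gamma a_n)$. These errors sum to $O(\gamma)$, so for small $\gamma$ they satisfy the assumption of Step 1.

Divide the signals by $\xi_{3,\rm pulse}$ and by the accumulated common factors $G_n/100$. By positive homogeneity, the result is exactly the network of Step 1.

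If the machine never halts, then $z_n(g_{\rm out})=0$ for all $n$. So $\mu_T(1|s^*)=\frac12$ and $V_T(s^*)=\frac14+O(\gamma)$ for every $T$. This is case (i). The same conclusion holds for even $T$ whether or not the machine halts.

**Step 5: amplifying a halt.** If the machine halts, then $\xi_{n,\rm out}>0$ for some odd $n$. Later steps need not be quiet. However, all signals and slacks are nonnegative, so (8) and (9) always give
$$z\doteq z_{n+1}(g_{\rm out})\ge\frac{t_{\rm out}}4\ge\frac{\gamma\,\xi_{n,\rm out}}{16d},\qquad\text{and so}\qquad\frac{\gamma z}{\kappa_{\rm out}}\ge10\,\xi_{n,\rm out}.$$
Also $F(\bar x)-F(u)=\frac14+O(\gamma)\ge\frac15$ and $u-\bar x\le\frac14$.

If $x<u$, then $x-\bar x\ge5\xi_{n,\rm out}$, and convexity of $F$ gives
$$\xi_{n+2,\rm out}\ge\tfrac45(x-\bar x)\ge4\,\xi_{n,\rm out}.$$
Signals are bounded, so eventually $x=u$. At that step $\xi_{\rm out}\ge\frac15$, which forces $x=u$ again two steps later. Thus for all large odd $T$, we have $\mu_T(1|s^*)=\frac34-O(\gamma)$ and $V_T(s^*)=O(\gamma)$. This is case (ii).

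The CMDP is computable from $N$, so an algorithm distinguishing the two cases would decide whether the machine halts. ∎
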